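# Almost Rational Choice from Random Sequences: Races and Accumulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker chooses from an infinite sequence drawn i.i.d. from a fixed full-support distribution on a finite set. We determine which Borel choice rules are *almost consistent*, in the sense that deleting unchosen alternatives rarely changes the choice. Suppose there are at least three alternatives and pairwise choice probabilities are bounded away from zero. Then an almost consistent rule is close to a *race* with bounded thresholds, or to an *accumulator* that maximizes a count of appearances weighted by a slowly varying function of position. Conversely, all such rules are almost consistent. The bounds are not explicit, but they do not depend on how many entries the rule reads. Under the same assumptions, a rule that is not close to a bounded race has an essentially deterministic deadline. Races are thus the only way to combine approximate consistency with endogenous stopping.

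**Keywords:** sequences, stopping rules, independence of irrelevant alternatives, evidence accumulation

**JEL Classification Numbers:** D01, D83

## 1. Introduction

Bhardwaj and Chatterjee (2026), henceforth BC, extend the lists of Rubinstein and Salant (2006) to infinite sequences, so that the decision maker (DM) determines when to stop. Their leading procedure gives each alternative a threshold and selects the first alternative to appear that many times. Many other procedures fit their framework. The DM might wait until one alternative leads by a fixed margin, discount late entries, or look for patterns. Which of these procedures are rational, and is rationality compatible with endogenous stopping?

We use the classical criterion that removing unchosen alternatives should not change the choice. An experiment can establish that this happens on most sequences, but not that it happens on all. BC's Reduction Lemma gives every stopping rule a finite horizon, but a violation can have probability exponentially small in that horizon. We therefore seek a description of the rules that *rarely* violate the criterion, uniformly in the horizon.

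Our main result gives this description for i.i.d. sequences. It assumes neither stopping, monotonicity nor symmetry. Up to a small error, the alternatives split into tiers, and higher tiers always win. Within a tier of three or more alternatives, the rule is of one of two kinds. It may be a race, which is BC's threshold procedure or its reverse. Otherwise it is an accumulator, which adds up appearances using one slowly varying weighting of positions for all alternatives. Additive accumulation of evidence is thus derived from approximate consistency.

We study two implications, both for three or more alternatives. First, suppose pairwise choice probabilities are bounded away from zero. An almost consistent DM who is not close to a bounded race has a deadline: she rarely stops before it, and later entries rarely affect her choice. She is in effect choosing from a list of fixed length. Second, BC's threshold rules are characterized among computable choice rules by one half of one of their two axioms.

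Section 2 introduces the setup and states the Structure Theorem, and Section 3 proves it. Section 4 treats endogenous stopping. Section 5 treats exact consistency and testability. Section 6 discusses related work and concludes. Two technical lemmas are proved in the appendix.

## 2. Setup and the Structure Theorem

Fix a finite set $X$ with $|X|\ge3$ and a probability vector $(\lambda_x)_{x\in X}$ with positive entries. A *menu* is a non-empty set $A\subseteq X$, and $\lambda_A:=\sum_{x\in A}\lambda_x$. Constants $C$ depend only on $X$ and $\lambda$ unless a subscript indicates otherwise.

**Definition 1.** A *rule* is a family $d=(d_A)$ of Borel maps $d_A:A^{\mathbb N}\to A$, one for each menu.

Every Borel choice rule in the sense of BC gives a rule by restriction. Our definition also allows the DM to know the menu.

Let $S$ have i.i.d. entries with law $\lambda$. Let $S^A$ be the subsequence of its entries that lie in $A$, and put $c_d(A):=d_A(S^A)$.

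**Definition 2.** The *inconsistency* of $d$ and the *distance* between two rules are
$$\Delta(d):=P\big(\exists B\subseteq A:\ c_d(A)\in B,\ c_d(B)\ne c_d(A)\big),\qquad \operatorname{dist}(d,d'):=P(c_d\ne c_{d'}).$$

Clearly $|\Delta(d)-\Delta(d')|\le\operatorname{dist}(d,d')$. Outside an event of probability $\Delta(d)$, the choice function $c_d$ satisfies Sen's condition $\alpha$ and so maximizes a linear order.

### 2.1 Races and accumulators

The following rules may be defined on any subset of $X$. Their values on null sets are immaterial.

**Definition 3.** A *race* has thresholds $n_x\in\mathbb N$. Either it selects, in every menu, the first alternative $x$ to make its $n_x$-th appearance, or it selects, in every menu, the last one to do so.

**Definition 4.** A *kernel* is a compactly supported $C^1$ function $w:[0,\infty)\to\mathbb R$ with $\int w^2=1$. Its *roughness* is
$$R(w):=\int_0^\infty(1+t)\,w'(t)^2\,dt.$$
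The *accumulator* with kernel $w$ and biases $\beta_x\in\mathbb R$ selects from $S\in A^{\mathbb N}$ the alternative $x\in A$ that maximizes
$$\beta_x+\frac1{\lambda_x}\sum_{j:\,S(j)=x}w(j/\lambda_A),$$
with ties broken by a fixed order.

**Definition 5.** A *tiered rule* consists of an ordered partition of $X$ into tiers and a rule on each tier. Given a menu, it keeps only the entries from the highest tier that meets the menu, and applies that tier's rule. The class $\mathcal C(K,\varepsilon)$ consists of the tiered rules that use, on each tier with at least three alternatives, a race with thresholds at most $K$ or an accumulator with roughness at most $\varepsilon$.

### 2.2 The Structure Theorem

**Theorem 1.**

1. *For every $\varepsilon>0$ there are $\delta>0$ and $K\in\mathbb N$, depending only on $\varepsilon$, $X$ and $\lambda$, such that every rule with $\Delta(d)\le\delta$ is within distance $\varepsilon$ of a rule in $\mathcal C(K,\varepsilon)$.*
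2. *For all $K$ and $\varepsilon$, every $d\in\mathcal C(K,\varepsilon)$ satisfies $\Delta(d)\le C\varepsilon^{1/4}$.*

### 2.3 Some remarks

Tiers of size two must be left unrestricted, since every rule on two alternatives is consistent.

Accumulators cannot be omitted, even if unbounded thresholds are allowed. Consider exponential discounting, $w(t)=\sqrt{2\gamma}\,e^{-\gamma t}$, cut off far from the origin and renormalized. Its roughness vanishes as $\gamma\to0$. A race between $x$ and $y$ depends only on the number of $x$'s in an initial segment of fixed length. The correlation of any such count with the discounted count is asymptotically below $0.91$. Almost consistent rules therefore need not be close to exactly consistent ones.

## 3. Proof of the Structure Theorem

We prove part 1 in the following form.

**Proposition 1.** *Suppose $\Delta(d_n)\to0$. Along a subsequence there are tiered rules $d_n'$ with a common ordered partition such that $\operatorname{dist}(d_n,d_n')\to0$. On each tier of size at least three, $d_n'$ is either a race that does not depend on $n$, or an accumulator with fixed biases and $R(w_n)\to0$.*

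If part 1 failed for some $\varepsilon$, there would be rules with $\Delta(d_n)\le1/n$ at distance more than $\varepsilon$ from every member of $\mathcal C(n,\varepsilon)$. This contradicts Proposition 1.

### 3.1 Poisson arrivals and scores

Let alternative $x$ arrive at the times $T^x_1<T^x_2<\cdots$ of a Poisson process of rate $\lambda_x$, independently across alternatives. Take $S$ to be the order of arrival. Then $S^A$ is independent of the merged arrival times $T^A$ of the alternatives in $A$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R_+)$, and $\|\cdot\|_2$ for the norm of $L^2(P)$. Let
$$W_x(v):=\frac1{\lambda_x}\sum_i v(T^x_i)-\int v,$$
extended by continuity to $v\in L^2(\mathbb R_+)$. This variable is centered and has variance $\|v\|^2/\lambda_x$.

**Lemma 1.** *A kernel satisfies $\sup|w|\le CR(w)^{1/4}$. Outside an event of probability $CR(w)^{1/4}$, an accumulator selects from every menu the maximizer of $\beta_x+W_x(w)$.*

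Since races are exactly consistent, Lemma 1 proves part 2 of Theorem 1.

Now consider one Poisson process of rate $\lambda_x$, with gaps $\tau_i=T_i-T_{i-1}$ and $T_0=0$. For a Lipschitz function $g$ of finitely many gaps, put
$$Dg(t):=\partial_i g\quad\text{for }T_{i-1}<t\le T_i,\qquad\text{so that}\qquad\|Dg\|^2=\sum_i\tau_i(\partial_ig)^2.$$
Thus $Dg(t)$ is the effect of stretching time at $t$. Let $L=\sum_i[\tau_i\partial_i^2+(1-\lambda_x\tau_i)\partial_i]$ be the Laguerre operator. Let $g^{(k)}$ be the projection of $g$ on the products of Laguerre polynomials of total degree $k$. We use the standard identities
$$E[h\,Lg]=-E\langle Dh,Dg\rangle,\qquad E\|Dg\|^2=\lambda_x\sum_k k\,\|g^{(k)}\|_2^2,\tag{1}$$
the first for Lipschitz $h$ and smooth $g$ with bounded derivatives.

We may write $\tau_i=|Z_i|^2/(2\lambda_x)$ with independent standard Gaussian vectors $Z_i\in\mathbb R^2$. The Gaussian inequality $E|g-Eg|\le\sqrt{\pi/2}\,E|\nabla g|$ (Pisier, 1986) then gives
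$$E|g-Eg|\le C\,E\|Dg\|.\tag{2}$$

Let $G_i$ count the arrivals of another alternative $z$ in the $i$-th gap of $T^x$. Given the gaps, the $G_i$ are independent Poisson variables with means $\lambda_z\tau_i$. Call $a(\tau)=E[h(G)\mid\tau]$ a *smoothed function* if $0\le h\le1$ and $h$ depends on finitely many $G_i$. Fixing the values of some initial gaps leaves a smoothed function of the remaining ones.

**Lemma 2.**

1. *A smoothed function has bounded derivatives of each order. It satisfies $|\partial_ia|\le1$, $\|Da\|\le1$ and $\|La\|_2\le C$.*
2. *Any weak limit of laws of smoothed functions is a point mass or is absolutely continuous.*

We turn to the sequence $d_n$ of Proposition 1. After changing $d_n$ by distance $1/n$, we may assume that each pairwise choice depends on finitely many entries. We usually suppress $n$, and we pass to subsequences freely. The notation $U\approx V$ means that $U-V\to0$ in probability.

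Write $x\succ z$ if $c_d(\{x,z\})=x$, and define the *score*
$$a_{xz}:=P(x\succ z\mid T^x).$$
The counts $G_i$ determine $S^{\{x,z\}}$, so $a_{xz}$ is a smoothed function. Let its law converge to $\mu_{xz}$, with distribution function $M_{xz}$ and mean $p_{xz}$.

Suppose $x,y,z$ are distinct and $p_{xy},p_{yz}>0$. We have
$$P(x\succ y\succ z)=E[(1-a_{yx})a_{yz}].$$
By Lemma 2, neither factor has a limiting atom at $0$, so this probability stays bounded away from zero. Cycles have vanishing probability, so $p_{xz}>0$. Hence the relation "$x=y$ or $p_{xy}>0$" is a complete preorder. Its indifference classes are our tiers, and a higher tier beats a lower one with probability tending to one.

Both $d_n$ and the rules $d_n'$ that we construct have vanishing inconsistency. It therefore suffices to match their pairwise choices. On tiers of size two we keep $d_n$. **For the rest of this section, all alternatives belong to one tier of size at least three.** By Lemma 2,
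$$\mu_{xy}(\{0,1\})=0\quad\text{for all }x\neq y.\tag{3}$$

### 3.2 A third alternative as a yardstick

For distinct $x,y,z$, put $a=a_{xz}$, $b=a_{yz}$ and $F=a-b$. Note that $a$ and $b$ are independent. Let $f=1$ if $x\succ y$ and $f=-1$ otherwise.

If $y\succ x$, then $a-b$ is at most the conditional probability, given $T^x$ and $T^y$, of the cycle $y\succ x\succ z\succ y$. The case $x\succ y$ is symmetric. Hence the negative part of $fF$ satisfies
$$E(fF)_-\le\Delta(d_n)\to0.\tag{4}$$

**Lemma 3.** *The laws $\mu_{xz}$ and $\mu_{yz}$ are absolutely continuous, and $f\approx\operatorname{sgn}F$. Their supports are the same interval $[r_-,r_+]$. Their densities are bounded away from zero on compact subsets of $(r_-,r_+)$.*

*Proof. Step 1: absolute continuity.* If either law is absolutely continuous, then $F$ has an atomless limit, and (4) gives $f\approx\operatorname{sgn}F$. Suppose $\mu_{xz}$ is a point mass at $r$ and $\mu_{yz}$ is not a point mass. Then $a_{yx}\approx\mathbf 1\{b>r\}$, contrary to (3). So either both laws are point masses or both are absolutely continuous. In the first case, call $z$ *flat* in this triple.

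Suppose $x$, $y$ and $z$ are all flat. Then the probability of a cycle satisfies
$$1-E[a_{xy}a_{xz}]-E[a_{yx}a_{yz}]-E[a_{zx}a_{zy}]\ \to\ p_{xy}p_{yz}p_{zx}+p_{yx}p_{zy}p_{xz}>0,$$
which is impossible. So some member of the triple, say $z$, is not flat. Averaging $f\approx\operatorname{sgn}F$ over one of the two processes gives
$$a_{xy}\approx M_{yz}(a),\qquad a_{yx}\approx M_{xz}(b).\tag{5}$$
If $y$ were flat, $M_{yz}$ would be constant on the support of $\mu_{xz}$. Then $\mu_{yz}$ would give no mass to the convex hull of that support. By (5), $\mu_{yx}$ would be concentrated on $\{0,1\}$, contrary to (3). So $y$ is not flat, and by symmetry neither is $x$.

*Step 2: supports and densities.* If the two supports had different minima or different maxima, (5) would again contradict (3). Call the common endpoints $r_-$ and $r_+$. For an interval $B$ of length $\eta$, define the *ramp*
$$\psi_B(s):=\eta^{-1}\int_B\mathbf 1\{s>r\}\,dr.$$
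Apply (2) to $\psi_B(a)$ and use $\|Da\|\le1$. This gives
$$\min\{P(a\le\inf B),\,P(a\ge\sup B)\}\le C\,P(a\in B)/\eta.$$
So $\mu_{xz}(B)\ge c_J\eta$, with $c_J>0$, whenever $B$ lies in a compact interval $J\subset(r_-,r_+)$. The same holds for $\mu_{yz}$. ∎

The next lemma is central to the proof. The choice between $x$ and $y$ depends only on the order of arrivals, so stretching time cannot change it. Two tied scores must therefore respond alike to every stretching.

**Lemma 4.**
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \eta^{-1}E\big[\|Da-Db\|^2\,\mathbf 1\{|F|<\eta\}\big]=0.$$

*Proof.* Condition on $S^{\{x,y\}}$. The gaps of the merged process are then i.i.d. exponential with rate $\Lambda=\lambda_x+\lambda_y$, and $F$ is a smooth function of finitely many of them. Let $\tilde D$ and $\tilde L$ be the operators of the merged process.

The gap $\tau_i$ of $T^x$ is a sum of $N_i+1$ merged gaps, where $N_i$ counts the arrivals of $y$ in it. The chain rule gives $\tilde DF=Da-Db$ and
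$$\tilde La=\sum_i\big[\tau_i\partial_i^2a+(N_i+1-\Lambda\tau_i)\partial_ia\big]=La+\sum_i(N_i-\lambda_y\tau_i)\,\partial_ia.$$
Given $T^x$ alone, the $N_i$ are independent Poisson variables with means $\lambda_y\tau_i$. Therefore, unconditionally,
$$\|\tilde La\|_2^2=\|La\|_2^2+\lambda_yE\|Da\|^2\le C.$$
The same holds for $b$, so $\|\tilde LF\|_2\le C$.

Since $f$ is a function of $S^{\{x,y\}}$, we have $E[f\tilde LF]=0$. Let $\chi(s)=\max(-1,\min(1,s/\eta))$. By (1),
$$\eta^{-1}E\big[\|\tilde DF\|^2\mathbf 1\{|F|<\eta\}\big]=E\big[(f-\chi(F))\tilde LF\big]\le C\|f-\chi(F)\|_2.$$
By Lemma 3, the right side vanishes when $n\to\infty$ and then $\eta\to0$. ∎

### 3.3 Order-sensitive pairs give races

For each pair and each $k$, consider the probability that interchanging entries $k$ and $k+1$ of $S^{\{x,y\}}$ changes the choice. We may assume that all these probabilities converge. Call the pair *order-sensitive* if one of its limits is positive.

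Suppose $\{x,z\}$ is not order-sensitive. Then any fixed finite permutation of entries changes the choice with vanishing probability. Permuting the first $k$ gaps of $T^x$, together with their counts $G_i$, rearranges only the first $k+G_1+\dots+G_k$ entries. So $a_{xz}$ is asymptotically invariant under each finite permutation of the gaps. The Hewitt–Savage zero-one law gives:

> (∗) If $\{x,z\}$ is not order-sensitive and $\psi$ is Lipschitz, then every weak $L^2(P)$ limit point of $\psi(a_{xz})$ is constant.

**Lemma 5.** *If some pair in the tier is order-sensitive, then the pairwise choices in the tier converge in probability to those of a single race.*

*Proof.* Let $\{x,y\}$ be order-sensitive, and let $z$ be any third alternative. There is a segment $u$ such that, for a fresh random $\{x,y\}$-sequence $S'$,
$$\liminf_n P\big(f(u\,x\,y\,S')\ne f(u\,y\,x\,S')\big)>0.\tag{6}$$
Say $u$ contains $i-1$ copies of $x$ and $j-1$ copies of $y$.

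*Step 1: pivotal positions produce ties.* Let $H=\{(\xi,\zeta)\in\mathbb R^i\times\mathbb R^j:\sum_k\xi_k=\sum_k\zeta_k\}$. Let $O\subset H$ consist of the positive vectors whose proper partial sums are distinct and interlace according to $u$. This set is non-empty and relatively open.

Fix $(\xi,\zeta)\in O$. Let $\tau,\tau'$ be fresh gap sequences for $x$ and $y$, let $S'$ be their order of arrival, and put
$$F^0:=a(\xi,\tau)-b(\zeta,\tau').$$
Consider the event that $S^{\{x,y\}}$ begins with $u\,x\,y$ and that the initial gaps of $T^x$ and $T^y$ are within $\eta$ of $\xi$ and $\zeta$. Its probability is positive and does not depend on $n$. After the first $i+j$ merged arrivals the processes restart independently. Take $\tau,\tau'$ to be their new gaps.

On this event, Lemma 2 gives $|F-F^0|\le2(i+j)\eta$. Apply (4) and then let $\eta\to0$. We obtain $E(f(u\,x\,y\,S')F^0)_-\to0$. The same holds with $u\,y\,x$. So $|F^0|$, restricted to the event in (6), tends to zero in mean.

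It follows that every limit law of the independent pair $(a(\xi,\tau),b(\zeta,\tau'))$ gives positive mass to the diagonal. Its marginals then share an atom, so by Lemma 2 they are the same point mass. Thus
$$e_n(\xi,\zeta):=E(F^0)^2\to0\quad\text{on }O.$$

*Step 2: analytic continuation.* For complex $s$ we have $\sum_k|e^{-s}s^k/k!|\le e^{2|s|}$. So $e_n$, $Ea(\xi,\tau)$ and $Eb(\zeta,\tau')$ extend to entire functions that are locally bounded uniformly in $n$. By Montel's theorem and the identity theorem, $e_n\to0$ on all of $H$. We may also assume that the two means converge locally uniformly.

For positive arguments, $e_n$ is the sum of the two variances and the squared difference of the means. Hence the variances vanish, and the limiting means agree whenever $\sum\xi_k=\sum\zeta_k$. So there is a continuous function $\varphi$ with
$$a_{xz}\approx\varphi(T^x_i),\qquad a_{yz}\approx\varphi(T^y_j).\tag{7}$$
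By Lemma 3, $f$ converges in probability to $\operatorname{sgn}(\varphi(T^x_i)-\varphi(T^y_j))$. This limit is almost surely nonzero, and it is a function of $S^{\{x,y\}}$.

Given an order of arrival with $T^x_i<T^y_j$, these two times have a positive density on $\{0<s<t\}$. So $\varphi(s)-\varphi(t)$ has the same nonzero sign for almost all $s<t$, and $\varphi$ is strictly monotone. The limiting choice is a race with thresholds $i$ and $j$. The first to arrive wins exactly when $\varphi$ is decreasing.

*Step 3: the other pairs.* By (7) and (∗), the pairs $\{x,z\}$ and $\{y,z\}$ are order-sensitive. Repeating the argument shows that every pair is order-sensitive and converges to a race.

Let $i'$ be the threshold of $x$ in the race on $\{x,z\}$. Then $a_{xz}$ converges to a strictly monotone function of $T^x_{i'}$, which is decreasing exactly when the first to arrive wins. Comparison with (7) shows that $i'=i$ and that the two races have the same direction. ∎

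### 3.4 The remaining case gives accumulators

Assume now that no pair in the tier is order-sensitive. Let $\Phi$ be the standard normal distribution function. By Lemma 3, $Q_{xz}:=\Phi^{-1}\circ M_{xz}$ is an increasing homeomorphism from $(r_-,r_+)$ onto $\mathbb R$.

**Lemma 6.** *There are kernels $w_{xz}$, depending on $n$, with $R(w_{xz})\to0$ and*
$$a_{xz}\approx Q_{xz}^{-1}\big(\sqrt{\lambda_x}\,W_x(w_{xz})\big).$$

*Proof.* Rescale time so that $T^x$ has rate one. This affects only constants. Drop the subscripts, and let $m$ be the density of $\mu$. Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto $\{W(v):v\in L^2(\mathbb R_+)\}$. We will show that a Gaussian rescaling of $a$ nearly attains equality in the Poincaré inequality contained in (1).

*Step 1: integration by parts.* Let $g$ be a Lipschitz function of finitely many gaps, and let $v$ be bounded with compact support. The variable $A_i=\int_{T_{i-1}}^{T_i}v$ vanishes at $\tau_i=0$, and $\partial_iA_i=v(T_i)$. So $E[A_i\,\partial_ig]=E[g\,(A_i-v(T_i))]$. Summing over $i$ gives
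$$E\langle Dg,v\rangle=-E[gW(v)],\qquad\text{that is,}\qquad\Pi g=-W(E\,Dg).\tag{8}$$

*Step 2: the projections are asymptotically Gaussian.* Let $g=\psi_B(a)$ for a fixed ramp, and put $v_n=E\,Dg$. By (8), $\|v_n\|\le1$. Since $E|W(v)|\le2\int|v|$, we also have $|v_n|\le2$. By (∗) and (8), $v_n\to0$ weakly.

Fix $s>0$ and a smooth function $u$ with compact support in $(s,\infty)$. Apply (8) to $g\cdot(\sum_{k\le N}u(T_k)-\int u)$ with $v=\mathbf 1_{[0,s]}$, and let $N\to\infty$. We get
$$s\,E[gW(u')]=-E\big[W(u)\langle Dg,v\rangle\big]-E[gW(u)W(v)].$$
By Cauchy–Schwarz, the right side is at most $C_B\sqrt s\,\|u\|$ in absolute value. The left side equals $-s\langle v_n,u'\rangle$. So $v_n$ has a weak derivative with $\int_s^\infty(v_n')^2\le C_B/s$.

The $v_n$ are therefore equicontinuous away from $0$, and $\sup_{t>s}v_n(t)^2\le C_B/\sqrt s$. With weak convergence, this shows that $v_n\to0$ uniformly on each $[s,\infty)$. Hence $\int|v_n|^3\to0$.

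The characteristic function of a Poisson integral satisfies
$$Ee^{iW(v)}=\exp\Big(-\tfrac12\|v\|^2+O\big(\textstyle\int|v|^3\big)\Big).\tag{9}$$
So any finitely many of the variables $\Pi\psi_B(a)$ are asymptotically jointly Gaussian. Put $h_r=\mathbf 1\{a>r\}$. Since $\mu$ has no atoms, ramps approximate $h_r$ in $L^2(P)$ uniformly for large $n$. The variables $\Pi h_r$ are therefore asymptotically jointly Gaussian as well.

*Step 3: a bound on the projections.* We may assume that $\|\Pi h_r\|_2$ converges for rational $r$. Since $\mu$ has no atoms, it converges for every $r$, and the limit $\kappa(r)$ is continuous.

Let $r\in(r_-,r_+)$. If $\kappa(r)>0$, then $Z_r:=\Pi h_r/\|\Pi h_r\|_2$ is asymptotically standard normal, and
$$E\big[(\mathbf 1\{Z_r>Q(r)\}-h_r)(Z_r-Q(r))\big]\to\Phi'(Q(r))-\kappa(r).$$
The integrand is non-negative. Therefore
$$\kappa(r)\le\Phi'(Q(r)),\quad\text{and equality implies }h_r\approx\mathbf 1\{Z_r>Q(r)\}.\tag{10}$$

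*Step 4: an energy bound.* Let $\psi$ be a $C^1$ function whose derivative has compact support in $(r_-,r_+)$. We claim that
$$\limsup_nE\|D\psi(a)\|^2\le\int(\psi')^2\,\kappa^2/m.\tag{11}$$
Cover the support of $\psi'$ by disjoint half-open intervals $B$ of length $\eta$, all inside a fixed compact interval $J\subset(r_-,r_+)$. Write $\mathbf 1_B$ for $\mathbf 1\{a\in B\}$, and let $v_B=E[Da\mid a\in B]$. Then
$$E[\mathbf 1_B\|Da\|^2]=\frac{\|E[\mathbf 1_BDa]\|^2}{P(a\in B)}+E[\mathbf 1_B\|Da-v_B\|^2].\tag{12}$$
Applying (8) to the ramp gives $\|E[\mathbf 1_BDa]\|=\|\int_B\Pi h_r\,dr\|_2$. So the first term on the right of (12) has limit superior at most
$$\Big(\int_B\kappa\Big)^2\Big/\int_Bm\ \le\ \int_B\kappa^2/m.$$
For the second term, take a third alternative $y$ and let $b=a_{yz}$. Independence of $T^x$ and $T^y$ gives
$$P(b\in B)\,E[\mathbf 1_B\|Da-v_B\|^2]\le E\big[\mathbf 1\{a,b\in B\}\,\|Da-Db\|^2\big].$$
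By Lemma 3, $\lim P(b\in B)\ge c_J\eta$. By Lemma 4, the sum over $B$ of the second terms in (12) therefore vanishes when $n\to\infty$ and then $\eta\to0$. Multiplying (12) by $\sup_B(\psi')^2$ and summing proves (11).

*Step 5: near equality in the Poincaré inequality.* Since $Q'=m/\Phi'(Q)$, (10) gives
$$\theta:=\int(Q')^2\kappa^2/m=\int\Big(\frac{\kappa}{\Phi'(Q)}\Big)^2m\le1.$$
Fix $\varepsilon\in(0,1)$. There is a function $\psi$ as in Step 4 with
$$\|\psi-Q\|_{L^2(\mu)}\le\varepsilon\qquad\text{and}\qquad\int(\psi')^2\kappa^2/m\le\theta+\varepsilon.$$
To construct it, truncate $Q$ at large positive and negative values. Then approximate the derivative of the truncation in $L^2(dr/m)$ by continuous functions of compact support. Convergence in this space implies convergence in $L^1(dr)$ by Cauchy–Schwarz, so the primitives converge uniformly.

Let $g=\psi(a)$. Under $\mu$ the function $Q$ is standard normal, so $\lim\operatorname{Var}g\ge(1-\varepsilon)^2$ and $\lim|Eg|\le\varepsilon$. By (1) and (11),
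$$\limsup\|g-Eg-g^{(1)}\|_2^2\le\limsup\big(E\|Dg\|^2-\operatorname{Var}g\big)\le\theta-1+3\varepsilon.\tag{13}$$
As $\varepsilon$ is arbitrary, $\theta=1$. By continuity, equality holds in (10) for every $r\in(r_-,r_+)$.

For $r<r'$ we have $h_{r'}\le h_r$. So the event $\{Z_{r'}>Q(r'),\ Z_r\le Q(r)\}$ has vanishing probability. For an asymptotically Gaussian pair, this forces the correlation to tend to one. Taking $Z=Z_{r_0}$ for a fixed $r_0$, we obtain
$$a\approx Q^{-1}(Z),\qquad\limsup\|g-Z\|_2\le\varepsilon.$$
Now use (13) and let $\varepsilon\to0$. There are finite sums $\ell=\sum_{i\ge0}\alpha_i(1-\tau_{i+1})$, depending on $n$, with $\|\ell-Z\|_2\to0$. Since $\Pi Z=Z$, we also have $\|\Pi\ell-Z\|_2\to0$.

*Step 6: roughness.* Let $N_t$ count the arrivals up to time $t$. By (8), $\Pi\ell=W(w)$ with $w(t)=E\alpha_{N_t}$. We have $tw'(t)=\operatorname{Cov}(\alpha_{N_t},N_t)$ and $\int E\alpha_{N_t}^2\,dt=\sum_i\alpha_i^2=\|\ell\|_2^2$. By Cauchy–Schwarz,
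$$\int t\,w'(t)^2\,dt\le\int\operatorname{Var}(\alpha_{N_t})\,dt=\|\ell\|_2^2-\|\Pi\ell\|_2^2\to0.$$
Also $|w'|\le2\max_i|\alpha_i|$ is uniformly bounded. Hence $R(w)\to0$. A smooth cutoff far enough from the origin, followed by normalization, turns $w$ into the required kernel. ∎

**Lemma 7.** *There are fixed numbers $\beta_x$ and kernels $w_n$ with $R(w_n)\to0$ such that, with probability tending to one, $x\succ y$ if and only if $\beta_x+W_x(w_n)>\beta_y+W_y(w_n)$.*

*Proof.* Put $v=w_{xz}$ and $\tilde v=w_{yz}$. By Lemmas 3 and 6, there is a fixed increasing homeomorphism $H$ of $\mathbb R$ such that
$$f\approx\operatorname{sgn}\big(W_x(v)-H(W_y(\tilde v))\big).$$
Let $s=\lambda_y/(\lambda_x+\lambda_y)$, $U=(1-s)W_x+sW_y$ and $V=W_x-W_y$. The process $U$ depends only on the merged arrival times, so it is independent of $f$. It is also uncorrelated with $V$.

By Lemma 1 and (9), we may pass to a joint Gaussian limit, in which $U$ and $V$ are independent. Conditioning on $(U(v),U(\tilde v))=(c,\tilde c)$ in that limit gives
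$$P\big(c+sV(v)>H(\tilde c-(1-s)V(\tilde v))\big)=p_{xy}\in(0,1)$$
for almost every $(c,\tilde c)$ under its Gaussian law.

If $\lim\langle v,\tilde v\rangle<1$, we can let $c\to\infty$ and $\tilde c\to-\infty$ along such values. The probability then tends to one, a contradiction. So $\|w_{xz}-w_{yz}\|\to0$.

The event above is now $\{V(v)>e(c)\}$, where $e(c)$ is the unique solution of $c+se=H(c-(1-s)e)$. Its probability does not depend on $c$, so $e(c)$ equals a constant $e_{xy}$ almost everywhere. Hence $H(t)=t+e_{xy}$ and
$$f\approx\operatorname{sgn}\big(W_x(v)-W_y(v)-e_{xy}\big).$$

Averaging over $T^y$ shows that $a_{xy}$ is asymptotically a strictly increasing function of $W_x(w_{xz})$. By Lemma 6, it is also asymptotically a strictly increasing function of $W_x(w_{xy})$. These two variables are asymptotically jointly Gaussian, so $\|w_{xy}-w_{xz}\|\to0$. The two relations between kernels connect all ordered pairs in the tier, so one kernel $w_n$ serves for all of them.

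Finally, $e_{xy}$ is determined by $p_{xy}$, and $e_{yx}=-e_{xy}$. If $e_{xy}+e_{yz}+e_{zx}\ne0$, then a cycle has positive limiting probability. So these sums vanish, and $e_{xy}=\beta_y-\beta_x$ for suitable numbers $\beta_x$. ∎

Lemmas 5 and 7, together with Lemma 1, prove Proposition 1 and hence Theorem 1.

## 4. Endogenous Stopping and Deadlines

As in BC, the stopping time $k_d(S)$ of $S\in A^{\mathbb N}$ is the least $k$ such that all continuations in $A^{\mathbb N}$ of the initial segment $S|_k$ give the same choice. It is infinite if there is no such $k$. Call $d$ *$\alpha$-contested* if $P(x\succ y)\ge\alpha$ for all $x\ne y$.

**Theorem 2.** *For all $\alpha,\varepsilon>0$ there are $\delta>0$ and $K\in\mathbb N$ such that every $\alpha$-contested rule with $\Delta(d)\le\delta$ satisfies at least one of the following.*

1. *It is within distance $\varepsilon$ of a race on $X$ with thresholds at most $K$.*
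2. *For every menu $A$ with $|A|\ge2$ there are a deadline $m\in\mathbb N$ and a map $g:A^m\to A$ such that*
$$P\big(k_d(S^A)<m\big)\le\varepsilon\qquad\text{and}\qquad P\big(c_d(A)\ne g(S^A|_m)\big)\le\varepsilon.$$

*Proof.* Suppose not, and let $d_n$ be a counterexample with $\delta=1/n$ and $K=n$. In Proposition 1 there is a single tier, and the race case is excluded. So $d_n$ approaches accumulators $d_n'$ with fixed biases and $R(w_n)\to0$. We may assume that statement 2 fails at a fixed menu $A$.

If $P(k_d(S^A)\le m)\le\varepsilon$ for every $m$, then statement 2 holds at $A$ for large $m$, because a Borel map can be approximated by maps of finitely many entries. So there is a least $m=m_n$ with $P(k_d(S^A)\le m)>\varepsilon$. It satisfies the first inequality in statement 2.

The accumulator maximizes $\beta_x+Y_x$, where
$$Y_x:=\sum_jw_n(j/\lambda_A)\,\xi_{xj},\qquad\xi_{xj}:=\frac{\mathbf 1\{S^A(j)=x\}}{\lambda_x}-\frac1{\lambda_A}.\tag{14}$$
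The summands are centered, independent across $j$, and uniformly small by Lemma 1. Fix $x_0\in A$. By the central limit theorem and (15) in the appendix, $(Y_x-Y_{x_0})_{x\ne x_0}$ converges in law to a non-degenerate Gaussian vector $\Xi$.

Split the sums at $j=m$. Along a subsequence, the head and tail converge to $\sqrt{1-s}\,\Xi_1$ and $\sqrt s\,\Xi_2$, where $s\in[0,1]$ and $\Xi_1,\Xi_2$ are independent copies of $\Xi$.

If $s=0$, the head predicts the choice with probability tending to one. Then statement 2 holds at $A$, a contradiction.

If $s>0$, take a compact set containing the head with probability at least $1-\varepsilon/2$. For large $n$, given any first $m$ entries whose head lies in this set, $d_n'$ chooses each alternative with probability at least some $c>0$. But these entries determine whether $k_d(S^A)\le m$, and on that event they determine the choice of $d_n$. So $\operatorname{dist}(d_n,d_n')\ge c\varepsilon/2$, again a contradiction. ∎

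To illustrate, consider Wald's rule, the discrete form of the drift-diffusion model. It stops when one of two alternatives leads by $h$ appearances and selects the leader.

**Corollary 1.** *Let $x\neq y$, $\lambda_x=\lambda_y$ and $\alpha>0$. There is $\delta_0>0$ such that, for every $h\ge2$, every $\alpha$-contested rule that uses Wald's rule with margin $h$ on $\{x,y\}$ has $\Delta(d)\ge\delta_0$.*

*Proof.* Suppose $\Delta(d_n)\to0$ for such rules. We may assume that $h$ is constant or tends to infinity.

Let $h$ be constant. Both outcomes have positive probability after any alternating segment, so the choice is not a race. It is also not independent of the first $h$ entries. By (14), accumulators of vanishing roughness are asymptotically independent of those entries. This contradicts Proposition 1.

Let $h\to\infty$. The choice is asymptotically a fair coin independent of any fixed initial segment, so statement 1 of Theorem 2 fails for $\varepsilon<1/2$. For small $\varepsilon$ and large $h$, the central limit theorem shows that the deadline in statement 2 satisfies $m\le h^2/16$. By Kolmogorov's inequality, the lead then stays below $h/2$ up to time $m$ with probability at least $3/4$. On that event, each outcome has conditional probability at least $1/4$. Every prediction therefore errs with probability at least $3/16$, contradicting statement 2. ∎

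## 5. Exact Consistency and Testability

A *computable choice rule* in BC is a map $d:X^{\mathbb N}\to X$ that selects an entry of every sequence and has a finite stopping time on every sequence. Their *threshold based stopping* (TBS) rules are the races won by the first to arrive. BC characterize TBS rules by two axioms, Monotonicity and Informational Dominance. Monotonicity concerns both shifts and deletions of entries. Its deletion half is the following.

**Deletion.** Removing one entry different from $d(S)$ from $S$ does not change the choice.

**Theorem 3.** *Let $|X|\ge3$.*

1. *If $\Delta(d)=0$ and $P(x\succ y)>0$ for all $x\ne y$, then $d$ is almost surely equal to a race.*
2. *A computable choice rule is a TBS rule if and only if it satisfies Deletion.*

*Proof.* For part 1, apply Proposition 1 to the constant sequence $d_n=d$. There is one tier. In the accumulator case, each pairwise choice would be independent of every initial segment, and hence almost surely constant. So $d$ is a race.

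For part 2, TBS rules clearly satisfy Deletion. Conversely, let $d$ satisfy it. Suppose $d(S)\in B$ and $S^B$ is infinite. Finitely many deletions turn $S$ into a sequence that shares any given initial segment with $S^B$. Since $d$ stops on $S^B$, we get $d(S^B)=d(S)$. So $\Delta(d)=0$.

Since $d$ selects $x$ from $(x,x,\dots)$ and stops, it selects $x$ after any sufficiently long initial run of $x$'s. Part 1 therefore applies, and the race must be won by the first to arrive. Both rules are locally constant on $X^{\mathbb N}$, and they agree almost surely under a law of full support. So they agree everywhere. ∎

Part 1 does not assume that the DM ever stops. Almost sure agreement with a bounded stopping rule follows from consistency.

Theorem 1 also gives a test. Draw $N$ independent sequences, observe the choices from their restrictions to all menus, and reject if condition $\alpha$ ever fails. A race is never rejected. An accumulator is rejected with probability at most $CNR(w)^{1/4}$. A rule at distance more than $\varepsilon$ from $\mathcal C(K,\varepsilon)$ is rejected with probability at least $1-e^{-N\delta}$, where $K$ and $\delta$ are as in Theorem 1. The number of observed choices does not depend on the DM's horizon.

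## 6. Related Literature and Concluding Remarks

The framework and the threshold procedure are due to BC. Rubinstein and Salant (2006) introduced independence of irrelevant alternatives for lists. Counter and race models have a long history in psychology (LaBerge, 1962; Marley and Colonius, 1992). Rules that stop according to a difference in evidence go back to Wald (1947); see also Fudenberg, Strack and Strzalecki (2018).

Theorem 3 is related in spirit to the positional dictatorship theorems of Gevers (1979) and Roberts (1980), in which ordinal comparisons single out an order statistic. Fey and Clarke (2012) and Lumley and Gillen (2016) study exact consistency of statistical comparisons.

Theorem 1 is modeled on the quantitative Arrow theorems of Kalai (2002), Mossel (2012) and Keller (2012). The tiers and the exception for pairs appear in Mossel's statement. In that setting, almost consistent rules are close to consistent ones, whereas here a second family appears. Hązła, Mossel, Ross and Zheng (2020) study the transitivity of comparisons of random dice. They also give a quantitative Arrow statement in which an almost transitive comparison is close to some linear order. That statement does not restrict the form of the order. Theorem 1 determines the form when comparisons depend only on how arrivals interleave.

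Several tools come from earlier work. Lemma 1 is a version of the projection method for linear rank statistics (Hájek, 1968). The gradient $D$, formula (8) and the Laguerre expansion belong to the calculus of Carlen and Pardoux (1990) and Privault (1994). The use of pivotal positions follows Barberà (1980). Deriving linearity from nearly equal gradients is in the spirit of Mossel and Neeman (2015).

Our results have two limitations. The proof uses compactness and gives no explicit value of $\delta$. It also relies on i.i.d. sampling from a fixed distribution. We do not know whether $\delta$ can be taken polynomial in $\varepsilon$, or what happens when the DM controls which alternative is sampled next.

## Appendix: Omitted Proofs

### Proof of Lemma 1

Write $R=R(w)$. We have $\sup w^2\le2\|w\|\,\|w'\|\le2\sqrt R$, which is the first claim. For the second, we may assume $R\le1$.

Fix a menu $A$, define $Y_x$ by (14) with kernel $w$, and put $W_A=\sum_{x\in A}\lambda_xW_x/\lambda_A$. Then
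$$W_x(w)-W_A(w)=\sum_jw(T^A_j)\,\xi_{xj}.$$
The $\xi_{xj}$ are centered, independent across $j$, and independent of $T^A$. This gives the first inequality in
$$\|Y_x-W_x(w)+W_A(w)\|_2^2\le C\sum_jE\big(w(T^A_j)-w(j/\lambda_A)\big)^2\le CR.\tag{15}$$
For the second inequality, rescale time so that $T^A$ has rate one. By Cauchy–Schwarz, the sum is at most $\int w'(t)^2k(t)\,dt$, where
$$k(t):=\sum_jE\big[|T_j-j|\,\mathbf 1\{t\text{ lies between }j\text{ and }T_j\}\big].$$
There are $O(\sqrt{1+t})$ indices with $|j-t|\le\sqrt{1+t}$, and each contributes at most $\sqrt j=O(\sqrt{1+t})$. Every other index contributes at most
$$\frac{E|T_j-j|^6}{|j-t|^5}\le\frac{Cj^3}{|j-t|^5}\le C\,\frac{(1+t)^3+|j-t|^3}{|j-t|^5}.$$
Summing gives $k(t)\le C(1+t)$, which proves (15).

By Chebyshev's inequality, all the errors in (15) are at most $R^{1/4}$ outside an event of probability $CR^{1/2}$. By the Berry–Esseen theorem for compound Poisson sums, the distribution function of $W_x(w)-W_y(w)$ is within $C\int|w|^3\le CR^{1/4}$ of a normal one with variance $1/\lambda_x+1/\lambda_y$. So, outside an event of probability $CR^{1/4}$, the numbers $\beta_x+W_x(w)$ are more than $2R^{1/4}$ apart. Outside both events, $\beta_x+Y_x$ and $\beta_x+W_x(w)$ have the same maximizer in every menu. ∎

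### Proof of Lemma 2

*Part 1.* We have $\partial_ia=\lambda_zE[h(G+e_i)-h(G)\mid\tau]$, where $e_i$ is the $i$-th unit vector. This bounds $\partial_ia$ and, by iteration, the higher derivatives. We also have
$$\tau_i\,\partial_ia=E[h(G)(G_i-\lambda_z\tau_i)\mid\tau].$$
Given $\tau$, the variables $(G_i-\lambda_z\tau_i)/\sqrt{\lambda_z\tau_i}$ are orthonormal. Bessel's inequality gives $\|Da\|^2\le\lambda_z\le1$.

For a single gap, let $\mathcal Kh=E[h(G)\mid\tau]$, and put $\rho^2=\lambda_z/(\lambda_x+\lambda_z)<1$. Given $G$, the gap has a gamma law with shape $G+1$ and rate $\lambda_x+\lambda_z$. So the self-adjoint operator $\mathcal K\mathcal K^*$ sends $\tau^k$ to $\rho^{2k}\tau^k$ plus terms of lower degree. The Laguerre polynomial of degree $k$ is therefore an eigenfunction with eigenvalue $\rho^{2k}$. Taking tensor products, we obtain
$$\|a^{(k)}\|_2^2=E[h\,\mathcal K^*a^{(k)}]\le\rho^k\|a^{(k)}\|_2.$$
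Hence $\|a^{(k)}\|_2\le\rho^k$, and $\|La\|_2^2\le\sum_kk^2\rho^{2k}\le C$.

*Part 2.* Let the laws of smoothed functions $a_n$ converge to $\mu$. Regard $a_n$ as a function of the Gaussian vector $Z=(Z_i)$ used for (2). With an independent copy $Z'$, define a random function on the circle by
$$U_n(\vartheta):=a_n(Z\cos\vartheta+Z'\sin\vartheta).$$
The component $a_n^{(k)}$ is a polynomial of degree at most $2k$ in $Z$. It contributes a trigonometric polynomial of degree at most $2k$, with norm at most $\rho^k$ in $L^2(P\otimes d\vartheta/2\pi)$. So the $j$-th Fourier coefficient of $U_n$ has $L^2(P)$ norm at most $C\rho^{|j|/2}$.

The $U_n$ are therefore tight in the uniform norm. By Fatou's lemma, any limit $U$ almost surely has exponentially decaying Fourier coefficients, and so is real analytic. Each $U(\vartheta)$ has law $\mu$, and $U(0)$ and $U(\pi/2)$ are independent.

A non-constant analytic function maps the uniform law on the circle to an absolutely continuous law. If $U$ is almost surely non-constant, averaging over $\vartheta$ shows that $\mu$ is absolutely continuous. Otherwise $P(U(0)=U(\pi/2))>0$, so $\mu$ has an atom $r$ of some mass $p>0$. Averaging over $\vartheta$ gives
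$$p=P(U\equiv r)\le P\big(U(0)=U(\pi/2)=r\big)=p^2.$$
Hence $p=1$. ∎

## References

Barberà, S. (1980). Pivotal voters: a new proof of Arrow's theorem. *Economics Letters* 6.

Bhardwaj, B. and S. Chatterjee (2026). Decisions over sequences: computability and choice. arXiv:2203.00070, version of June 2026.

Carlen, E. and É. Pardoux (1990). Differential calculus and integration by parts on Poisson space. In *Stochastics, Algebra and Analysis in Classical and Quantum Dynamics*. Kluwer.

Fey, M. and K. Clarke (2012). Consistency of choice in nonparametric multiple comparisons. *Journal of Nonparametric Statistics* 24.

Fudenberg, D., P. Strack and T. Strzalecki (2018). Speed, accuracy, and the optimal timing of choices. *American Economic Review* 108.

Gevers, L. (1979). On interpersonal comparability and social welfare orderings. *Econometrica* 47.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* 39.

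Hązła, J., E. Mossel, N. Ross and G. Zheng (2020). The probability of intransitivity in dice and close elections. *Probability Theory and Related Fields* 178. arXiv:1804.00394.

Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics* 29.

Keller, N. (2012). A tight quantitative version of Arrow's impossibility theorem. *Journal of the European Mathematical Society* 14.

LaBerge, D. (1962). A recruitment theory of simple behavior. *Psychometrika* 27.

Lumley, T. and D. Gillen (2016). Characterising transitive two-sample tests. *Statistics and Probability Letters* 109.

Marley, A. and H. Colonius (1992). The "horse race" random utility model for choice probabilities and reaction times, and its competing risks interpretation. *Journal of Mathematical Psychology* 36.

Mossel, E. (2012). A quantitative Arrow theorem. *Probability Theory and Related Fields* 154.

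Mossel, E. and J. Neeman (2015). Robust optimality of Gaussian noise stability. *Journal of the European Mathematical Society* 17.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Privault, N. (1994). Chaotic and variational calculus in discrete and continuous time for the Poisson process. *Stochastics and Stochastics Reports* 51.

Roberts, K. (1980). Possibility theorems with interpersonally comparable welfare levels. *Review of Economic Studies* 47.

Rubinstein, A. and Y. Salant (2006). A model of choice from lists. *Theoretical Economics* 1.

Wald, A. (1947). *Sequential Analysis*. Wiley.
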